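# Certifying a Metric Learned from Few Positives: Sharp Bounds on the False Negative and False Positive Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

The **MLFP** algorithm of Viola et al. [2020] learns a Mahalanobis distance that a nearest neighbor classifier applies to minority examples only. Its main theorem bounds the false negative and false positive rates by the empirical triplet risk plus a remainder of order $\kappa\sqrt{\ln(1/\delta)/m}$, where $\kappa$ is a stability constant. We show that this statement is false, and we replace it with a sharp one for the same algorithm and every odd number of neighbors. For a class with $n$ training examples, our remainder is $e\lceil\ln(1/\delta)\rceil/n$. It involves neither the regularization, nor the radius of the data, nor the dimension: stability only uses up part of the margin. Lower bounds show that this order is optimal, and they determine the exact asymptotic coefficient of the triplet risk. That coefficient grows with the sample size. In fixed dimension, we remove this growth for false negatives and prove that it cannot be removed for false positives. Finally, we give a rule based on the same metric whose coefficient is optimal among all classifiers.

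## 1 Introduction

In fraud detection and medical screening, the class of interest is often represented by a few dozen examples. Setting some of them aside for validation is costly, so one would like to certify a classifier from its training objective alone. Such a certificate should (i) treat missed positives and false alarms separately, and (ii) have a remainder that is small even when positives are few.

Viola et al. [2020] proposed a certificate of this kind for their algorithm **MLFP** (*Metric Learning from Few Positives*). They first bound the true triplet risk by uniform stability. They then pass from this risk to the errors of the 1NN classifier. The second step is invalid, and it cannot be repaired by changing the constants.

In this paper, we determine what the objective of **MLFP** does certify. Let $m_+$ and $m_-$ be the class sizes, $\rho$ the margin, and $L_{\rm FN},L_{\rm FP}$ the two average triplet losses on the training set. For the $k$NN classifier with $k=2h-1$, we prove bounds of the form

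$$\mathrm{FN}\lesssim \frac{m_-}{h\rho}L_{\rm FN}+\frac{\ln(1/\delta)}{m_+},\qquad \mathrm{FP}\lesssim \frac{m_+}{h\rho}L_{\rm FP}+\frac{\ln(1/\delta)}{m_-}.$$

They hold with high probability for the classifier actually trained, and they imply a guarantee on the F-Measure. Neither term can be improved in general.

Section 2 reviews earlier work. Section 3 recalls **MLFP** and gives a counterexample to its published guarantee. Section 4 states the new guarantees, and Section 5 the lower bounds. The proofs for these two sections are in the Supplementary Material.

## 2 Related Work

Most generalization results in metric learning concern the loss on pairs or triplets. The survey of Bellet et al. [2013] describes the link with the final classifier as largely open. Bellet et al. [2012] establish such a link for linear classifiers built on a learned similarity, and Verma and Branson [2015] do so for hypothesis classes of bounded complexity. Arora et al. [2019] use Jensen's inequality to pass from a contrastive loss to a classifier based on class means, an idea that we use in Theorems 2 and 3. Aghbalou et al. [2023] obtain error bounds governed by the number of minority examples, without metric learning.

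The stability bound of Bousquet and Elisseeff [2002] has been sharpened by Feldman and Vondrák [2019], Bousquet et al. [2020], and Nguyen-Cung and Nguyen [2026]. For a $\beta$-stable algorithm with loss in $[0,B]$, the generalization gap is now known to be $O(\beta\ln(1/\delta)+B\sqrt{\ln(1/\delta)/n})$, and this is tight [Dewasurendra, 2026]. Klochkov and Zhivotovskiy [2021] bound the risk by a multiple of the empirical risk plus $O((\beta\ln n+B/n)\ln(1/\delta))$. Chen et al. [2023] give stability bounds for triplet learning.

Applied to **MLFP**, these results control a surrogate risk, so they do not supply the missing step to the $k$NN classifier. Their remainders also contain the stability constant and the range of the loss. We avoid both by never passing through the true triplet risk. We bound a moment of the classification error directly, by averaging over the $r$-subsets of a sample of size $n+r$. This device comes from the scenario approach [Campi and Garatti, 2008], and Dwork and Feldman [2018] use a related moment argument for private prediction.

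## 3 Metric Learning for Imbalanced Data

The training set $S$ consists of $m$ i.i.d. labeled examples, whose features lie in the ball $\{\|x\|\le K\}$ of $\mathbb R^q$. Except in Section 3.2, we condition on the labels. The class sizes $1\le m_+\le m_-$ are then fixed. The positives $S_+=(x_i^+)$ and the negatives $S_-=(x_l^-)$ are independent i.i.d. samples from distributions $P_+$ and $P_-$. We write $\alpha=m_+/m$.

### 3.1 Problem Formulation

Let $d$ be the Euclidean distance and $d_{\mathbf M}(x,x')^2=(x-x')^T\mathbf M(x-x')$. Let $\rho=1-c\in(0,1]$, where $c$ is the margin parameter of **MLFP**. Define

$$L_{\rm FN}(\mathbf M)=\frac1{m_+^2m_-}\sum_{i,j,l}\big[\rho+d_{\mathbf M}(x_i^+,x_j^+)^2-d(x_i^+,x_l^-)^2\big]_+,$$

$$L_{\rm FP}(\mathbf M)=\frac1{m_-^2m_+}\sum_{i,j,l}\big[\rho+d(x_i^-,x_j^-)^2-d_{\mathbf M}(x_i^-,x_l^+)^2\big]_+.$$

We call the first point of a triplet its *anchor*. With this normalization, the two class weights of **MLFP** both become $w=\alpha^2(1-\alpha)^2$. For $\mu>0$, the algorithm returns the minimizer over $\mathcal M=\{0\preceq\mathbf M\preceq\mathbf I\}$ of

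$$F_S(\mathbf M)=\mathcal R_S(\mathbf M)+\mu\|\mathbf M-\mathbf I\|_{\mathcal F}^2,\qquad \mathcal R_S=w\,(L_{\rm FN}+L_{\rm FP}).\tag{1}$$

Unless stated otherwise, $\mathbf M$ is this minimizer and all losses are evaluated at it.

Fix $k=2h-1$ with $h\le m_+$. For a query $x$, let $D_+(x)$ be the $h$-th smallest of the numbers $d_{\mathbf M}(x,x_j^+)^2$, and let $D_-(x)$ be the $h$-th smallest of the numbers $d(x,x_l^-)^2$. With distance ties broken in favor of positives, the $k$NN classifier predicts $+1$ exactly when $D_+(x)\le D_-(x)$. Its error rates, which are functions of $S$, are

$$\mathrm{FN}=P_+\{x:D_+(x)>D_-(x)\},\qquad \mathrm{FP}=P_-\{x:D_+(x)\le D_-(x)\}.$$

### 3.2 On the Validity of the Original Guarantee

Let $\mathcal R_{FN}$ (resp. $\mathcal R_{FP}$) be the probability that a test example is positive (resp. negative) and misclassified by the 1NN rule. Here ties count as errors, and the probability is averaged over $S$. Theorem 2 of Viola et al. [2020] asserts that, with probability $1-\delta$,

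$$\mathcal R_{FN}\le\frac{\mathcal R_{S\cup\{z\}}+\Delta_m}{1-\alpha},\qquad \mathcal R_{FP}\le\frac{\mathcal R_{S\cup\{z\}}+\Delta_m}{\alpha},\tag{2}$$

where $z$ is one more example and

$$\Delta_m=\frac{2\kappa}{m+1}+2(\kappa+\gamma)\sqrt{\frac{\ln(2/\delta)}{2(m+1)}},\qquad \kappa=\frac{12(1-\alpha)^2K^4}{\mu},\qquad \gamma=(1-\alpha)(\rho+4K^2).$$

**Proposition 1.** *Let the feature be uniform on $[0,1]$ and independent of the label, which is positive with probability $1/10$. For fixed $\mu,\rho,\delta$, the probability that both inequalities in (2) hold tends to $0$ as $m\to\infty$.*

*Proof.* Since $P_+=P_-$, we have $\mathrm{FN}+\mathrm{FP}=1$ whenever both classes occur in $S$. Hence $10\,\mathcal R_{FN}+\frac{10}{9}\mathcal R_{FP}\ge1-o(1)$. Every triplet loss is at most $2$, so $\mathcal R_{S\cup\{z\}}\le4w+O(1/m)$. Moreover, $\alpha\to1/10$ in probability and $\Delta_m\to0$. The same combination of the right-hand sides of (2) is therefore at most $0.72+o(1)$ in probability. ∎

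The original proof fails where it replaces the nearest positive and the nearest negative by uniformly chosen training examples.

## 4 Theoretical Analysis

### 4.1 Uniform Stability

**Definition 1.** *Two samples of size $n$ are $r$-close if, after reordering, they agree in at least $n-r$ entries.*

The first lemma is the usual consequence of strong convexity [Bousquet and Elisseeff, 2002; Viola et al., 2020], stated separately for each class. Set

$$\beta_\pm=\frac{48\,wK^4}{\mu\,m_\pm},\qquad\text{so that}\qquad \beta_-\le\beta_+=\frac{4\alpha\kappa}{m}.$$

**Lemma 1.** *Replace $S_\pm$ by an $r$-close sample, keep the other class unchanged, and let $\mathbf M'$ be the new minimizer. Then $|d_{\mathbf M}(x,x')^2-d_{\mathbf M'}(x,x')^2|\le r\beta_\pm$ for all $x,x'$ in the ball.*

The second lemma bounds the test error by the proportion of training points that could be misclassified after $r$ replacements.

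**Lemma 2.** *Let $r\ge1$ be an integer. Let $g:\mathcal X^n\times\mathcal X\to[0,1]$ and $U:\mathcal X^n\to[0,\infty)$ be measurable. Suppose that, for every $T=(x_1,\dots,x_n)$,*

$$\frac1n\sum_{i=1}^n\ \sup_{T'\ r\text{-close to }T}g(T',x_i)\le U(T).$$

*Then, for every distribution $P$, with probability at least $1-\delta$ over $T\sim P^n$,*

$$\mathbb E_{x\sim P}\,g(T,x)\le\delta^{-1/r}\Big(U(T)+\frac rn\Big).$$

### 4.2 Classification Guarantees

Below, $\delta\in(0,1)$ and the integer $r\ge1$ are chosen before seeing the features. The following theorem is our main result.

**Theorem 1.** *Suppose that $h+r\le m_+$ and $r\beta_+<\rho$, and define the reduced margins*

$$\rho_\pm=(\rho-r\beta_\pm)\Big(1-\frac{h+r-1}{m_\pm}\Big).$$

*In every dimension and for all $P_+,P_-$, each of the following holds with probability at least $1-\delta$:*

$$\mathrm{FN}\le\delta^{-1/r}\Big[\frac{m_-}{h}\,\frac{L_{\rm FN}}{\rho_+}+\frac r{m_+}\Big],\qquad \mathrm{FP}\le\delta^{-1/r}\Big[\frac{m_+}{h}\,\frac{L_{\rm FP}}{\rho_-}+\frac r{m_-}\Big].$$

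*Both bounds remain valid if ties count as errors.*

Take $r=\lceil\ln(1/\delta)\rceil$, so that $\delta^{-1/r}\le e$. After weighting each rate by its class proportion, as in (2), both remainders are at most $er/m$. In (2) they are $\Delta_m/(1-\alpha)$ and $\Delta_m/\alpha$. Our stability condition reads $m>4\alpha\kappa r/\rho$, whereas $\Delta_m$ is small only when $m\gg\kappa^2\ln(2/\delta)$.

For fixed $k$, the factors $m_\mp/h$ make the bounds informative only when the triplet risk is very small. Section 5 shows that this is a property of the classifier. The proof also locates its source, since it only uses triplets whose third point is among the $h$ nearest neighbors of the anchor in the opposite class. One may therefore replace $\frac{m_-}{h}L_{\rm FN}$ and $\frac{m_+}{h}L_{\rm FP}$ by the average losses on those triplets, which are never larger.

**Corollary 1.** *Let $F_1$ be the F-Measure on a test population with positive rate $\alpha$. Under the assumptions of Theorem 1, with probability at least $1-2\delta$,*

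$$1-F_1\le\delta^{-1/r}\Big[\frac{m_-}{h\rho_+}\,\frac{\mathcal R_S}{w}+\frac{2r}{m_+}\Big].$$

Thus the class weights of **MLFP** produce exactly the combination of losses that this bound requires. The remainder depends on the number of positives, but not on the imbalance ratio.

In fixed dimension, the constraint $\mathbf M\preceq\mathbf I$ yields a false negative bound whose coefficients depend on the class sizes only through their ratio. It needs no regularization.

**Theorem 2.** *Let $s=h+r-1$. With probability at least $1-\delta$, simultaneously for all $\mathbf M\in\mathcal M$, the $k$NN classifier using $\mathbf M$ satisfies*

$$\mathrm{FN}\le\delta^{-1/r}\Big[\frac2\rho\Big(L_{\rm FN}(\mathbf M)+\frac{5^qs}{h}\,\frac{m_-}{m_+}\,L_{\rm FP}(\mathbf M)\Big)+\frac{s\,(1+12K^2/\rho)^q+r}{m_+}\Big].$$

To obtain constant coefficients for both rates in every dimension, we keep the metric and change the vote. Define

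$$f(x)=\frac1{m_-}\sum_l d(x,x_l^-)^2-\frac1{m_+}\sum_j d_{\mathbf M}(x,x_j^+)^2.\tag{3}$$

Up to an additive constant, this score compares the squared distances from $x$ to the two class centroids.

**Theorem 3.** *Suppose that $\tau=\rho-r(\beta_++4K^2/m_+)>0$. Consider the classifier that predicts $+1$ when $f(x)\ge\xi$, where $\xi$ is uniform on $[-\tau,\tau]$. Its error rates, averaged over $\xi$, satisfy each of the following with probability at least $1-\delta$:*

$$\mathrm{FN}\le\delta^{-1/r}\Big[\frac{L_{\rm FN}}{2\tau}+\frac r{m_+}\Big],\qquad \mathrm{FP}\le\delta^{-1/r}\Big[\frac{L_{\rm FP}}{2\tau}+\frac r{m_-}\Big].$$

*For the deterministic threshold $\xi=0$, the same bounds hold with $\tau$ in place of $2\tau$.*

## 5 Tightness

Parts (a) to (d) below concern the $k$NN classifier with the exact solution of Problem (1).

**Theorem 4.** *Let $K^2\ge3\rho$, $\mu>0$, $2h\le m_+\le m_-$ and $\varepsilon,\delta\in(0,1)$. For each item, there exist $P_+,P_-$ with the stated property.*

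*(a) In dimension $1$, with probability at least $1/(e\sqrt h)$,*
$$\mathrm{FP}\ge1-\varepsilon,\qquad L_{\rm FP}\le(1+\varepsilon)\rho h/m_+,\qquad L_{\rm FN}\le5K^2h/m_+.$$

*(b) In dimension $O(\ln(m_+/\varepsilon))$, with probability at least $1/(e\sqrt h)$,*
$$\mathrm{FN}\ge1-\varepsilon,\qquad L_{\rm FN}\le(1+\varepsilon)\rho h/m_-,\qquad L_{\rm FP}\le5K^2h/m_-.$$

*(c) In dimension $1$, with probability at least $\delta$, we have $\mathcal R_S=0$ and $\mathrm{FN}\ge\frac12\min\{1,\ln(1/\delta)/m_+\}$. Another pair of distributions gives the same statement for $\mathrm{FP}$ and $m_-$.*

*(d) If $\beta_+\ge72\rho$, then in sufficiently high dimension, with probability at least $1-\varepsilon$, we have $\mathcal R_S=0$ and $\mathrm{FN}\ge1-\varepsilon$.*

*(e) We have $L_{\rm FN}=L_{\rm FP}=\rho$, and every classifier has $\mathrm{FN}+\mathrm{FP}=1$.*

These examples have four consequences.

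**The coefficients are exact.** Fix $k,K,\mu,\rho$ and $\delta<1/(e\sqrt h)$, and let $m_+\to\infty$. With $r=\lceil\sqrt{m_+}\rceil$, Theorem 1 has coefficients $(1+o(1))\,m_\mp/(h\rho)$ and vanishing remainders. By (a) and (b), neither coefficient can be multiplied by a constant smaller than $1$, whatever distribution-free vanishing remainder is allowed. Likewise, the coefficient in Theorem 3 tends to $1/(2\rho)$. By (e), no classifier achieves a smaller one for both rates.

**The remainder has the optimal order.** This is (c).

**The two error rates behave differently.** By (a), both triplet losses can tend to zero on the real line while almost every negative raises an alarm. Theorem 2 therefore has no analogue for false positives. By (b), with $m_+=m_-$ and $\varepsilon=1/2$, any bound $\mathrm{FN}\le C_q(L_{\rm FN}+L_{\rm FP}+1/m_+)$ needs $C_q=e^{\Omega(q)}$.

**The stability condition is needed.** Theorem 1 assumes $\beta_+<\rho/r$. By (d), even a zero empirical risk gives no dimension-free control of $\mathrm{FN}$ once $\beta_+\ge72\rho$. The required regularization is thus correct in $K$, $\rho$, $\alpha$ and $m_+$, up to a factor $72r$.

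## 6 Conclusion

We have replaced the classification guarantee of **MLFP** by bounds with an exact asymptotic coefficient and a remainder of optimal order, in which stability only reduces the margin. They confirm the original intuition that the eigenvalue constraint protects against false negatives. They also show that an average over all triplets says little about the false alarms of a rule with few neighbors.

Two gaps remain. The sufficient and the necessary amounts of regularization differ by a factor of order $\ln(1/\delta)$. We have also not determined the best base of the exponential in Theorem 2.

# Supplementary Material

## A Generalization Guarantees

Since $\mathcal R_S$ is convex and $\mathbf M$ minimizes $F_S$ over the convex set $\mathcal M$,

$$F_S(\mathbf N)\ge F_S(\mathbf M)+\mu\|\mathbf N-\mathbf M\|_{\mathcal F}^2\qquad\text{for all }\mathbf N\in\mathcal M.\tag{4}$$

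**Proof of Lemma 1.** The objective does not depend on the order of the examples. By the triangle inequality, it suffices to replace one example in a class of size $n$. Call the new training set $S'$.

Every squared distance, and hence every triplet loss, is $4K^2$-Lipschitz in the matrix for the Frobenius norm. The replaced example occurs in a fraction at most $2/n$ of the triplets of one loss, and in a fraction $1/n$ of those of the other. Therefore $G=F_S-F_{S'}$ is Lipschitz with constant $w\cdot\frac3n\cdot8K^2$. Adding (4) for $S$ and for $S'$ gives

$$2\mu\|\mathbf M'-\mathbf M\|_{\mathcal F}^2\le G(\mathbf M')-G(\mathbf M)\le\frac{24wK^2}{n}\|\mathbf M'-\mathbf M\|_{\mathcal F}.$$

So $\|\mathbf M'-\mathbf M\|_{\mathcal F}\le12wK^2/(\mu n)$. Multiplying by $4K^2$ finishes the proof. ∎

**Proof of Lemma 2.** Put $G(T)=\mathbb E_xg(T,x)$ and $V(T)=U(T)+r/n$. Draw $x_1,\dots,x_{n+r}$ independently from $P$. For an $r$-subset $J$ of the indices, let $T_J$ be the sample with these indices removed. Any two samples $T_J$ are $r$-close.

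Let $u_i=\max_Jg(T_J,x_i)$, and let $\bar u$ be the mean of the $n+r$ numbers $u_i$. For every $J$, the hypothesis gives $\sum_{i\notin J}u_i\le nU(T_J)$, while $\sum_{i\in J}u_i\le r$. Hence

$$\bar u\le V_*:=\min_JV(T_J).$$

The points indexed by $J$ are i.i.d. and independent of $T_J$. So, for each $J$,

$$\mathbb E\Big[\frac{G(T)^r}{V(T)^r}\Big]=\mathbb E\Big[\frac{\prod_{i\in J}g(T_J,x_i)}{V(T_J)^r}\Big]\le\mathbb E\Big[\frac{\prod_{i\in J}u_i}{V_*^r}\Big].$$

Maclaurin's inequality for nonnegative numbers states that $\binom{n+r}{r}^{-1}\sum_J\prod_{i\in J}u_i\le\bar u^{\,r}$. Averaging over $J$ therefore gives $\mathbb E[(G/V)^r]\le1$. The claim follows from Markov's inequality. ∎

## B Classification Guarantees – Proofs

**Proof of Theorem 1.** Primes denote quantities computed from a modified sample.

*False negatives.* Condition on $S_-$, which fixes the function $D_-$. Let $g(S_+,x)=\mathbb 1\{D_+(x)\ge D_-(x)\}$. Call $i$ *fragile* if $g(S_+',x_i^+)=1$ for some $S_+'$ that is $r$-close to $S_+$.

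Fix a fragile $i$ and such a sample $S_+'$, and put $t=D_-(x_i^+)$. At least $m_+-h+1$ entries of $S_+'$ are at squared $d_{\mathbf M'}$-distance at least $t$ from $x_i^+$. At least $m_+-h-r+1$ of them are shared with $S_+$. By Lemma 1, these satisfy

$$d_{\mathbf M}(x_i^+,x_j^+)^2\ge t-r\beta_+.$$

Also, at least $h$ negatives satisfy $d(x_i^+,x_l^-)^2\le t$. Each resulting triplet has loss at least $\rho-r\beta_+$. The total loss anchored at $i$ is thus at least

$$h\,(m_+-h-r+1)(\rho-r\beta_+)=h\,m_+\rho_+.$$

The total over all anchors is $m_+^2m_-L_{\rm FN}$. So the proportion of fragile indices is at most $U=m_-L_{\rm FN}/(h\rho_+)$. Lemma 2 with $n=m_+$ gives the first bound.

*False positives.* Condition on $S_+$ and let $g(S_-,x)=\mathbb 1\{D_+(x)\le D_-(x)\}$. Suppose that $g(S_-',x_i^-)=1$ for some $r$-close $S_-'$, and put $t=D_-'(x_i^-)$. At least $m_--h-r+1$ entries of $S_-$ satisfy $d(x_i^-,x_j^-)^2\ge t$. At least $h$ positives satisfy $d_{\mathbf M'}(x_i^-,x_l^+)^2\le t$, and hence $d_{\mathbf M}(x_i^-,x_l^+)^2\le t+r\beta_-$.

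The total loss anchored at $i$ is therefore at least $h\,m_-\rho_-$. Apply Lemma 2 with $n=m_-$ and $U=m_+L_{\rm FP}/(h\rho_-)$. ∎

**Proof of Corollary 1.** We have

$$1-F_1=\frac{\alpha\,\mathrm{FN}+(1-\alpha)\mathrm{FP}}{\alpha(2-\mathrm{FN})+(1-\alpha)\mathrm{FP}}\le\mathrm{FN}+\frac{m_-}{m_+}\mathrm{FP}.$$

Insert both bounds of Theorem 1 and use $\rho_-\ge\rho_+$. ∎

The next two proofs use the score (3). For every $\mathbf M\in\mathcal M$, Jensen's inequality applied at each anchor gives

$$\frac1{m_+}\sum_i[\rho-f(x_i^+)]_+\le L_{\rm FN}(\mathbf M),\qquad \frac1{m_-}\sum_l[\rho+f(x_l^-)]_+\le L_{\rm FP}(\mathbf M).\tag{5}$$

**Proof of Theorem 2.** Condition on $S_-$. Let $g(S_+,x)=1$ if fewer than $h$ positives satisfy $d(x,x_j^+)^2\le D_-(x)$, and $g=0$ otherwise. Since $d_{\mathbf M}\le d$, a false negative for any $\mathbf M\in\mathcal M$ has $g=1$.

Call $x_i^+$ *exposed* if at most $s$ indices $j$, including $i$, satisfy $d(x_i^+,x_j^+)^2\le D_-(x_i^+)$. Let $N$ be the number of exposed positives. If $g(S_+',x_i^+)=1$ for an $r$-close $S_+'$, then $x_i^+$ is exposed. By Lemma 2, with probability at least $1-\delta$,

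$$\mathrm{FN}\le\delta^{-1/r}\,\frac{N+r}{m_+}\qquad\text{for all }\mathbf M\in\mathcal M.$$

It remains to bound $N$ deterministically in terms of an arbitrary $\mathbf M\in\mathcal M$. If $\bar x^\pm$ are the class centroids, then

$$\nabla f(x)=2(\mathbf I-\mathbf M)x-2\bar x^-+2\mathbf M\bar x^+.$$

So $f$ is $6K$-Lipschitz on the ball. Put $\eta=\rho/(6K)$ and consider three kinds of exposed points.

*Case 1: $D_-(x_i^+)\ge\eta^2$.* Among these points, choose a maximal family with mutual distances greater than $\eta$. By a volume comparison, it has at most $(1+2K/\eta)^q$ members. Every point in this case lies within $\eta$ of a member, and each member has at most $s$ positives within $\eta$. This case contributes at most $s(1+12K^2/\rho)^q$.

*Case 2: $f(x_i^+)\le\rho/2$.* By (5), this case contributes at most $2m_+L_{\rm FN}(\mathbf M)/\rho$.

*Case 3: $D_-(x_i^+)<\eta^2$ and $f(x_i^+)>\rho/2$.* Link $x_i^+$ to its $h$ nearest negatives. Each linked negative $v$ satisfies $f(v)\ge-\rho/2$. By (5), there are at most $2m_-L_{\rm FP}(\mathbf M)/\rho$ such negatives.

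We bound the number of links at $v$ by the cone argument of Stone [1977]. The unit sphere has a $\frac12$-net with at most $5^q$ points. Hence $\mathbb R^q$ is covered by at most $5^q$ closed cones with apex $v$, in each of which all angles are at most $60^\circ$. In one cone, let $x_i^+$ be the point linked to $v$ that is farthest from $v$. Every $x_j^+$ in that cone that is linked to $v$ satisfies

$$d(x_i^+,x_j^+)^2\le d(x_i^+,v)^2\le D_-(x_i^+).$$

As $x_i^+$ is exposed, there are at most $s$ such indices $j$. So $v$ has at most $5^qs$ links, and this case contributes at most $\frac{5^qs}{h}\cdot 2m_-L_{\rm FP}(\mathbf M)/\rho$.

Summing the three contributions proves the theorem. ∎

**Proof of Theorem 3.** Replace one class by an $r$-close sample. By Lemma 1, the change of matrix moves $f(x)$ by at most $r\beta_+$. The change of at most $r$ summands moves it by at most $4K^2r/m_+$. Thus $|f'-f|\le\rho-\tau$ on the ball.

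Condition on $S_-$, and let $g(S_+,x)=\min\{1,[\tau-f(x)]_+/(2\tau)\}$ be the probability of predicting $-1$. For every $r$-close $S_+'$,

$$g(S_+',x)\le\frac{[\rho-f(x)]_+}{2\tau}.$$

By (5), Lemma 2 applies with $U=L_{\rm FN}/(2\tau)$. For the threshold $\xi=0$, use instead $\mathbb 1\{f'(x)\le0\}\le[\rho-f(x)]_+/\tau$. The false positive bounds follow by conditioning on $S_+$ and replacing $f$ by $-f$. ∎

## C Tightness – Proof of Theorem 4

Parts (a) and (b) rely on two observations.

First, let $\pi_j=e^{-j}j^j/j!$. This sequence is decreasing, and $\pi_h\ge1/(e\sqrt h)$ by Stirling's bound. Hence, for $n>h$,

$$\mathbb P\big[\mathrm{Bin}(n,h/n)=h\big]=\frac{\pi_h\,\pi_{n-h}}{\pi_n}\ge\frac1{e\sqrt h}.\tag{6}$$

Second, both constructions have a scale parameter $b>0$. On the event considered, the training set converges as $b\to0$ to a fixed configuration, up to order and uniformly over the possible samples. Let $F^0$ be the objective of this configuration and $\mathbf M^0$ its minimizer. By (4),

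$$\mu\|\mathbf M-\mathbf M^0\|_{\mathcal F}^2\le2\sup_{\mathcal M}|F_S-F^0|\longrightarrow0.$$

So the learned matrix and both losses converge uniformly over these samples.

**(a)** Let $\theta=h/m_+$. A positive equals $-K$ with probability $\theta$, and $K$ otherwise. Let $P_-$ be uniform on $\{-K+b^l:1\le l\le T\}$, where $T=\lceil m_-/\varepsilon\rceil$. Consider the event that exactly $h$ positives equal $-K$, whose probability is bounded in (6).

The matrix is a scalar $M\in[0,1]$, and the limiting losses are

$$L^0_{\rm FN}(M)=\theta^2\rho+\theta(1-\theta)\big(\rho+4K^2M+[\rho+4K^2M-4K^2]_+\big),$$

$$L^0_{\rm FP}(M)=\theta\rho+(1-\theta)[\rho-4K^2M]_+.$$

On $[0,\rho/(4K^2)]$, their sum has slope $-4K^2(1-\theta)^2$ and the regularizer decreases. The left derivative of $F^0$ at $1$ is $8wK^2\theta(1-\theta)>0$. Thus $\rho/(4K^2)\le M^0<1$. It follows that

$$L^0_{\rm FP}(M^0)=\theta\rho,\qquad L^0_{\rm FN}(M^0)\le\theta(2\rho+4K^2)<5K^2\theta.$$

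For small $b$, the claimed bounds on the losses hold, and $\sqrt M<1-b$.

Take a negative query $-K+b^l$ that is absent from $S_-$. Every training negative is at distance at least $(1-b)b^l$ from it. The $h$ positives at $-K$ are at the smaller learned distance $\sqrt M\,b^l$. The query is therefore a false positive, and $\mathrm{FP}\ge1-m_-/T\ge1-\varepsilon$.

**(b)** Here a few negatives act as hubs, in the sense of Radovanović et al. [2010]. Let $T=\lceil m_+/\varepsilon\rceil$. In dimension $\lceil64\ln T\rceil$, there are unit vectors $e_1,\dots,e_T$ with pairwise inner products at most $1/4$. Indeed, normalized random sign vectors have this property with positive probability, by Hoeffding's inequality and a union bound. Add one dimension with a unit vector $e_0$ orthogonal to them, and put $u=(K-b)e_0$.

Let $P_+$ be uniform on the points $u+be_l$. A negative equals $u$ with probability $\theta=h/m_-$, and $-u$ otherwise. Consider the event that exactly $h$ negatives equal $u$, and use (6) again.

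In the limit, all positives coincide. So $L^0_{\rm FN}=\theta\rho$ for every matrix, while $L^0_{\rm FP}$ is nonincreasing in the positive semidefinite order. Hence $\mathbf M^0=\mathbf I$, and

$$L^0_{\rm FP}(\mathbf I)=\theta^2\rho+\theta(1-\theta)(2\rho+4K^2)<5K^2\theta.$$

For small $b$, the claimed bounds on the losses hold, and $\mathbf M\succeq\frac34\mathbf I$. A positive query $x$ absent from $S_+$ then has

$$D_+(x)\ge\tfrac34\cdot\tfrac32\,b^2>b^2\ge D_-(x).$$

Thus $\mathrm{FN}\ge1-m_+/T\ge1-\varepsilon$.

**(c)** All negatives equal $-K$. A positive equals $K$ with probability $\delta^{1/m_+}$, and $-K$ otherwise. With probability $\delta$, every training positive equals $K$. Then $F_S(1)=0$, so $M=1$ and $\mathcal R_S=0$. A positive query at $-K$ is misclassified, which gives

$$\mathrm{FN}=1-\delta^{1/m_+}\ge\tfrac12\min\{1,\ln(1/\delta)/m_+\}.$$

Exchanging the roles of the classes gives the statement for $\mathrm{FP}$.

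**(d)** We use memorization along orthogonal directions, in the spirit of Shalev-Shwartz et al. [2010]. Write $n=m_+$, and let $e_0,\dots,e_T$ be orthonormal with $T\ge n^2/\varepsilon$. Let $P_+$ be uniform on $Ke_1,\dots,Ke_T$, and let all negatives equal $\sqrt{K^2-2\rho}\;e_0$. Every squared Euclidean distance between the classes is $2K^2-2\rho$.

With probability at least $1-\varepsilon$, the training positives are distinct, say $Ke_1,\dots,Ke_n$. Let $\Pi$ be the orthogonal projector onto the span of their differences, so that

$$\sum_{i,j=1}^n(e_i-e_j)(e_i-e_j)^T=2n\Pi.$$

We claim that the minimizer is $\mathbf M=\mathbf I-a\Pi$, where $a=3\rho/(2K^2)\le\frac12$.

For $i\ne j$, this matrix gives $d_{\mathbf M}(x_i^+,x_j^+)^2=2K^2-3\rho$, so the corresponding hinge arguments in $L_{\rm FN}$ are exactly $0$. For $i=j$, they equal $3\rho-2K^2<0$. As $\mathbf M\succeq\frac12\mathbf I$, the arguments in $L_{\rm FP}$ are at most $2\rho-K^2<0$. Therefore $\mathcal R_S(\mathbf M)=0$, and for every $t\in[0,1]$ the matrix

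$$\Big(\frac{2twK^2}{n}-2\mu a\Big)\Pi$$

is a subgradient of $F_S$ at $\mathbf M$. It vanishes for $t=72\rho/\beta_+\le1$, which proves the claim.

A positive query $x$ absent from $S_+$ satisfies, for every $j$,

$$d_{\mathbf M}(x,x_j^+)^2\ge2K^2-aK^2=2K^2-\tfrac32\rho>D_-(x).$$

Hence $\mathrm{FN}\ge1-n/T\ge1-\varepsilon$.

**(e)** Let $P_+=P_-$ be a point mass. Every triplet has loss $\rho$. If a classifier predicts $+1$ at this point with probability $p$, then $\mathrm{FP}=p$ and $\mathrm{FN}=1-p$. ∎
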